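# The Exact Iteration Complexity of Stochastic Normalized Gradient Descent with Momentum for Large-Batch Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic normalized gradient descent with momentum (SNGM) was designed to reduce the number of iterations in large-batch training. Its known guarantee is $O(\epsilon^{-2})$ iterations for an $\epsilon$-stationary point, and this guarantee is best when the momentum is switched off. In this paper, we determine how much the momentum can gain. For non-convex objectives with Lipschitz gradient and Hessian, we prove that unmodified SNGM with a large batch needs $\Theta(\epsilon^{-11/6})$ iterations. The upper bound uses a constant learning rate and constant momentum, with no restart or averaging. The lower bound holds for every choice of these two hyperparameters and matches the upper bound up to a universal constant. The upper bound extends to the method that normalizes the momentum instead of the gradient. We also show that evaluating the gradient half a step ahead gives SNGM the optimal first-order complexity $O(\epsilon^{-7/4})$. With $\mathcal C$ gradient computations, this raises the admissible batch size from $\mathcal C^{1/2}$ to $\mathcal C^{9/16}$.

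**Keywords:** non-convex problems, large-batch training, normalized gradient, momentum, acceleration, lower bounds

## 1 Introduction

Training a machine learning model usually amounts to solving

$$\min_{w\in\mathbb R^d}F(w)=\frac1N\sum_{i=1}^N f_i(w),$$

where $f_i$ is the loss on sample $i$. A mini-batch method with batch size $B$ and $T$ iterations computes $\mathcal C=TB$ gradients. The gradients within a batch can be computed in parallel, but the iterations are sequential. Hence the basic question of large-batch training is how small $T$ can become as $B$ grows.

Several large-batch methods combine normalization with momentum [1–3]. SNGM, due to Zhao, Shi, Xie and Li [1], normalizes the mini-batch gradient and then adds it to the momentum. Its authors proved that $T=O(\epsilon^{-2})$ and $B=O(\epsilon^{-2})$ suffice for an $\epsilon$-stationary point. Cutkosky and Mehta [4] studied the opposite order of operations. They showed that momentum reduces the effect of noise, but their iteration bounds also contain $\epsilon^{-2}$.

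If only the gradient is Lipschitz, no first-order method can improve on $\epsilon^{-2}$ [5]. If the Hessian is Lipschitz too, the optimal exponent is $7/4$ [6, 7, 11]. It has been reached through negative curvature steps [6], restarts [7], random parameters [8], a restart-free scheme [9], stepsize epochs with a descent test [10], and projected online learning [12, 13]. All these algorithms were designed for that purpose. Gradient directions have also been used inside more elaborate comparison-based algorithms [14, 15]. These results leave open whether the plain recursion of SNGM is accelerated.

In this paper, we answer this question exactly. Our contributions are as follows:

- Unmodified SNGM with a large batch finds an $\epsilon$-stationary iterate in $O(\epsilon^{-11/6})$ iterations. To our knowledge, this is the first proof that momentum improves its rate.
- For every learning rate and momentum coefficient, there is a problem in at most three dimensions on which SNGM needs $\Omega(\epsilon^{-11/6})$ iterations, even with exact gradients.
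- The upper bound also holds for a moving average of the iterates when the momentum is normalized instead. In that case the computation complexity stays $O(\epsilon^{-4})$.
- Moving the gradient evaluation of SNGM by half a step gives $O(\epsilon^{-7/4})$ iterations, again with computation complexity $O(\epsilon^{-4})$.

Some ingredients have earlier sources. Our auxiliary sequence is the one used in [1]. Corrected energies are classical in numerical integration [16] and were recently applied to the unnormalized heavy-ball method [17]. One of our estimates adapts the radial multiplier idea of Morawetz [18]. Cycles were used to prove heavy-ball lower bounds in [19]. Half-step extrapolation appears in [13] as the hint of a projected optimistic method. That paper also mentions $\epsilon^{-11/6}$ as an upper bound for a different optimistic method.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm and $H(w)$ for the Hessian of $F$. A point $w$ is $\epsilon$-stationary if $\|\nabla F(w)\|\le\epsilon$. Let $\mathsf N(g)=g/\|g\|$, where $\mathsf N(0)$ is any fixed unit vector. The letters $c,C$ denote positive universal constants that may change from line to line. In the proofs, $O(\cdot)$ hides only universal constants.

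**Assumption 1** (Bounded variance). For every $w$, $\mathbb E\|\nabla f_i(w)-\nabla F(w)\|^2\le\sigma^2$. Samples are drawn uniformly and independently.

**Definition 1.** For $\Delta,L,\rho>0$, the class $\mathcal F(\Delta,L,\rho)$ consists of the twice differentiable functions such that $F(w_0)-\inf F\le\Delta$ and, for all $w,w'$,

$$\|H(w)\|\le L,\qquad \|H(w)-H(w')\|\le\rho\|w-w'\|.$$

For a target accuracy $\epsilon$, let $\kappa=L^2/(\rho\epsilon)$. We state complexities in the regime

$$\kappa_0\le\kappa\le L\Delta/\epsilon^2,\tag{1}$$

where $\kappa_0$ is a large universal constant. This condition holds for all sufficiently small $\epsilon$.

Every $F\in\mathcal F(\Delta,L,\rho)$ satisfies $\|\nabla F(w_0)\|\le\sqrt{2L\Delta}$ and the standard Taylor and trapezoid estimates

$$\begin{aligned}
\|\nabla F(w+v)-\nabla F(w)-H(w)v\|&\le\tfrac\rho2\|v\|^2,\\
|F(w+v)-F(w)-\langle\nabla F(w),v\rangle-\tfrac12v^\top H(w)v|&\le\tfrac\rho6\|v\|^3,\\
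|F(w+v)-F(w)-\tfrac12\langle\nabla F(w)+\nabla F(w+v),v\rangle|&\le\tfrac\rho{12}\|v\|^3.
\end{aligned}\tag{2}$$

Applying the first estimate to $kv$ and $-v$, with $k\ge0$, gives

$$\|\nabla F(w+kv)-(k+1)\nabla F(w)+k\nabla F(w-v)\|\le\tfrac\rho2k(k+1)\|v\|^2.\tag{3}$$

We also use the elementary inequality

$$\|\mathsf N(G+\xi)-\mathsf N(G)\|\le2\|\xi\|/\|G\|\qquad(G\ne0).\tag{4}$$

## 3 Normalized Gradient Descent with Momentum

Throughout the paper, $\eta>0$ is the learning rate and $\beta\in[0,1)$ is the momentum coefficient. We set

$$K=\frac1{1-\beta},\qquad k=K-1,\qquad h=K\eta.$$

> **Algorithm 1** SNGM [1]
>
> Set $u_0=0$. For $t=0,1,\dots,T-1$:
> 1. Compute a mini-batch gradient $g_t$ at $w_t$ from $B$ samples.
> 2. $u_{t+1}=\beta u_t+\mathsf N(g_t)$.
> 3. $w_{t+1}=w_t-\eta u_{t+1}$.

Let $n_t=\mathsf N(g_t)$, $w_{-1}=w_0$ and $z_t=w_t+k(w_t-w_{t-1})$. As observed in [1], the update implies

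$$\|u_t\|\le K,\qquad\|w_{t+1}-w_t\|\le h,\qquad z_{t+1}=z_t-hn_t.\tag{5}$$

### 3.1 Normalizing the Momentum

Reversing the two operations gives the method of [4], which we call NSGDM. It computes $g_t$ at $z_t$ and updates

$$m_t=\beta m_{t-1}+(1-\beta)g_t,\qquad z_{t+1}=z_t-h\,\mathsf N(m_t),$$

with $z_0=w_0$ and $m_{-1}=g_0$. For this method, $w_t=\beta w_{t-1}+(1-\beta)z_t$ denotes the moving average of the iterates.

### 3.2 Looking Half a Step Ahead

*Half-step SNGM* is Algorithm 1 with $g_t$ computed at

$$y_t=w_t-\tfrac\eta2u_t$$

instead of $w_t$. It uses one mini-batch gradient per iteration, and (5) still holds.

## 4 Relationship between Momentum and Gradient Norm in SNGM

Theorem 1 of [1] bounds the average expected gradient norm of SNGM by

$$\frac{(1-\beta)\Delta}{\eta T}+\frac{(1+\beta)L\eta}{2(1-\beta)^2}+\frac{2\sigma}{\sqrt B}.\tag{6}$$

After optimizing $\eta$, this bound increases with $\beta$. The proof in [1] treats the difference between $\nabla F(z_t)$ and $G_t=\nabla F(w_t)$ as an error in every iteration.

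Our starting point is that these errors nearly cancel. By (3), the difference is close to $k(G_t-G_{t-1})$, and it is multiplied by $\mathsf N(G_t)$. Along a smooth curve, $\langle\mathsf N(G),\dot G\rangle$ is the derivative of $\|G\|$, so it integrates to a boundary term. The difficulty in discrete time is that $\mathsf N(G_t)$ can reverse in one iteration, and each error in the chain rule is multiplied by $k$.

To control these errors, we use the four-point average

$$\mathcal Ax_t=\tfrac1{12}(-x_{t-1}+7x_t+7x_{t+1}-x_{t+2}).$$

The next two lemmas show that this average gives an accurate chain rule both for the objective and for the norm.

**Lemma 1.** Let $F\in\mathcal F(\Delta,L,\rho)$ and $T\ge2$. Let $z_{-1}=z_0=w_0$ and $z_{t+1}=z_t-hn_t$ with $\|n_t\|\le1$. Put $P_t=\nabla F(z_t)$. Then

$$\sum_{t=0}^{T-2}\langle n_t,\mathcal AP_t\rangle\le\frac\Delta h+Lh+\rho h^2T.$$

The proof is given in Appendix A.

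**Lemma 2.** Let $T\ge2$, and let $G_{-2}=G_{-1}=G_0,G_1,\dots,G_T$ be vectors with $r_t=\|G_t\|\ge\mu>0$. Suppose that $d_t=G_t-G_{t-1}$ satisfies

$$\|d_t-d_{t-1}\|\le b,\qquad\|d_t\|\le Kb\qquad(1\le t\le T).\tag{7}$$

Let $S=\sum_{t=0}^{T-1}r_t+Kr_T$. Then $\sum_{t=1}^T\|d_t\|^2\le bS$, and

$$\Big|\sum_{t=0}^{T-2}\langle\mathsf N(G_t),\mathcal Ad_t\rangle-(r_T-r_0)\Big|\le C\Big(\frac{b^2}{\mu^2}S+Kb\Big).$$

The proof is given in Appendix B.

For SNGM, $b$ is essentially $L\eta$. After multiplication by $k$, the main error in Lemma 2 is a small fraction of $S$ as long as $\mu\gg\sqrt K\,L\eta$. This replaces the factor $(1-\beta)^{-2}$ in (6) by $(1-\beta)^{-1/2}$.

## 5 Convergence Analysis

In this section, $F\in\mathcal F(\Delta,L,\rho)$ and Assumption 1 holds.

### 5.1 Unmodified Methods

**Theorem 1.** For any $\eta>0$, $\beta\in[0,1)$, $B\ge1$ and $T\ge2(1-\beta)^{-5/2}$, SNGM satisfies

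$$\mathbb E\min_{0\le t\le T}\|\nabla F(w_t)\|\le C\left(\frac{(1-\beta)\Delta}{\eta T}+\frac{L\eta}{(1-\beta)^{1/2}}+\frac{\rho\eta^2}{(1-\beta)^4}+\frac{\sigma}{(1-\beta)^{3/4}\sqrt B}\right).$$

NSGDM satisfies the same bound with the exponent $3/4$ replaced by $1/4$.

The proof is given in Appendix C. Substitution gives the following complexity.

**Corollary 1.** Assume (1). Let $K=\kappa^{1/3}$, $\eta=\epsilon/(L\sqrt K)$ and

$$T=\Big\lceil\frac{2L\Delta}{\sqrt K\,\epsilon^2}\Big\rceil=O\big(\Delta L^{2/3}\rho^{1/6}\epsilon^{-11/6}\big).$$

Take $B\ge K^{3/2}\sigma^2/\epsilon^2$ for SNGM, or $B\ge K^{1/2}\sigma^2/\epsilon^2$ for NSGDM. Then $\mathbb E\min_{t\le T}\|\nabla F(w_t)\|\le C\epsilon$.

**Remark 1.** The exponent does not require knowledge of the problem constants. For $T\ge4$, the choices $1-\beta=T^{-2/11}$, $\eta=T^{-7/11}$ and $B\ge T^{15/11}$ give the bound $C(\Delta+L+\rho+\sigma)T^{-6/11}$.

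### 5.2 Half-Step SNGM

With the half step, the error in the chain rule has a favorable sign, and the smoothness term no longer depends on $\beta$.

**Theorem 2.** For any $\eta>0$, $\beta\in[1/2,1)$, $B\ge1$ and $T\ge(1-\beta)^{-3}$, half-step SNGM satisfies

$$\mathbb E\min_{0\le t<T}\|\nabla F(y_t)\|\le\frac{2(1-\beta)\Delta}{\eta T}+2L\eta+\frac{3\rho\eta^2}{(1-\beta)^4}+\frac{2\sigma}{\sqrt{(1-\beta)B}}.$$

The proof is given in Appendix D.

**Corollary 2.** Assume (1). For any $K\in[2,\kappa^{1/4}]$, let $\eta=\epsilon/L$, $T=\lceil L\Delta/(K\epsilon^2)\rceil$ and $B\ge K\sigma^2/\epsilon^2$. Then the bound in Theorem 2 is at most $9\epsilon$. For $K=\kappa^{1/4}$, we obtain $T=O(\Delta L^{1/2}\rho^{1/4}\epsilon^{-7/4})$.

This number of iterations is optimal. By Theorem 3.1 of [11], when $\kappa$ and $\Delta\rho^{1/2}\epsilon^{-3/2}$ exceed universal constants, every randomized first-order method with success probability $2/3$ needs $\Omega(\Delta L^{1/2}\rho^{1/4}\epsilon^{-7/4})$ queries in sufficiently high dimension.

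**Remark 2.** In Corollary 2, increasing $K$ trades iterations for batch size at no cost in computation. Given a budget $\mathcal C\ge2^{16}$, take $\eta=\mathcal C^{-1/4}$, $1-\beta=\mathcal C^{-1/16}$, $B=\lceil\mathcal C^{9/16}\rceil$ and $T=\lceil\mathcal C^{7/16}\rceil$. The bound becomes $(2\Delta+2L+3\rho+2\sigma)\mathcal C^{-1/4}$. The analysis in [1] reaches this order with $B=\mathcal C^{1/2}$.

**Table 1.** Dependence on $\epsilon$. The first row does not need a Lipschitz Hessian.

| Method | Iterations | Sufficient batch size | Gradient computations |
|---|---|---|---|
| SNGM, analysis of [1] | $O(\epsilon^{-2})$ | $\epsilon^{-2}$ | $\epsilon^{-4}$ |
| SNGM, Theorems 1 and 3 | $\Theta(\epsilon^{-11/6})$ | $\epsilon^{-5/2}$ | $\epsilon^{-13/3}$ |
| NSGDM, Theorem 1 | $O(\epsilon^{-11/6})$ | $\epsilon^{-13/6}$ | $\epsilon^{-4}$ |
| Half-step SNGM, Theorem 2 | $\Theta(\epsilon^{-7/4})$ | $\epsilon^{-9/4}$ | $\epsilon^{-4}$ |

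Our optimality statements concern iterations. The algorithms of [4, 13] attain the smaller computation complexity $O(\epsilon^{-7/2})$.

**Remark 3.** A nearly best iterate can be identified in one additional parallel round. At each candidate, take the median of the norms of $O(\log(T/\delta))$ independent mini-batch gradients of size at least $4\sigma^2/\epsilon^2$. By the Chebyshev and Hoeffding inequalities, all these estimates are accurate to within $\epsilon$ with probability $1-\delta$.

## 6 No Choice of Hyperparameters Improves the Exponent

We now show that Corollary 1 is sharp for SNGM.

**Theorem 3.** Assume (1). For every $\eta>0$ and $\beta\in[0,1)$, there is a function $F\in\mathcal F(\Delta,L,\rho)$ on $\mathbb R^d$, with $d\le3$, on which SNGM with exact gradients satisfies

$$\|\nabla F(w_t)\|\ge\epsilon\qquad\text{for all }t\le c\,\Delta L^{2/3}\rho^{1/6}\epsilon^{-11/6}.$$

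The proof is given in Appendix F. Taking every $f_i$ equal to $F$ shows that the result holds for every batch size.

Three obstructions determine the exponent.

1. If $h$ is small, SNGM is too slow even on a linear function.
2. If $h$ is large and $K\ge\kappa^{1/3}$, a function with Lipschitz Hessian can steer SNGM along a helix on which the objective decreases slowly.
3. If $h$ is large and $K<\kappa^{1/3}$, SNGM can oscillate across a quadratic valley without landing near its bottom.

The third obstruction requires an oscillation that starts from zero momentum. The following lemma provides it.

**Lemma 3.** For all sufficiently large $K$, there are $\varsigma\in[0,CK^{1/4}]$ and $X_0\in(0,K]$ such that the recursion

$$U_0=0,\qquad U_{t+1}=\beta U_t+\frac{X_t}{\sqrt{X_t^2+\varsigma^2}},\qquad X_{t+1}=X_t-U_{t+1}$$

is periodic and satisfies $|X_t|\ge\sqrt K/8$ for all $t$.

The proof is given in Appendix E.

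## 7 Conclusion

We have shown that the large-batch iteration complexity of SNGM with constant hyperparameters is $\Theta(\Delta L^{2/3}\rho^{1/6}\epsilon^{-11/6})$. Its momentum therefore gives a polynomial speedup, although not the optimal one. Evaluating the gradient half a step ahead closes the remaining gap. Our lower bound concerns the iterates themselves and does not cover averaged outputs or time-varying hyperparameters. We have not determined the smallest batch size that permits the speedup.

## References

[1] S.-Y. Zhao, C.-W. Shi, Y.-P. Xie, W.-J. Li. Stochastic normalized gradient descent with momentum for large-batch training. arXiv:2007.13985.

[2] Y. You, I. Gitman, B. Ginsburg. Large batch training of convolutional networks. arXiv:1708.03888.

[3] Y. You et al. Large batch optimization for deep learning: training BERT in 76 minutes. ICLR, 2020.

[4] A. Cutkosky, H. Mehta. Momentum improves normalized SGD. ICML, 2020.

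[5] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

[6] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions. ICML, 2017.

[7] H. Li, Z. Lin. Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. JMLR, 2023.

[8] J. Hermant et al. Continuized Nesterov momentum achieves the $O(\varepsilon^{-7/4})$ complexity in smooth nonconvex optimization. arXiv:2602.05504.

[9] K. Ushiyama, S. Sato. A restart-free accelerated algorithm for nonconvex minimization: continuous- and discrete-time analysis. arXiv:2606.30050.

[10] C. He, X. Jiang. Gradient descent achieves $O(\varepsilon^{-7/4})$ convergence. arXiv:2611.31917.

[11] H. Zhang et al. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245.

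[12] A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023.

[13] F. Patitucci, R. Jiang, A. Mokhtari. Improving online-to-nonconvex conversion for smooth optimization via double optimism. arXiv:2510.03167.

[14] P. Richtárik, A. Mahran. Near-optimal smooth convex optimization with a comparison oracle. arXiv:2611.29533.

[15] H. Wang, C. Zhang, X. Tao, Y. Zhang, T. Li. Finding stationary points by comparisons. arXiv:2606.27082.

[16] E. Hairer, C. Lubich, G. Wanner. Geometric Numerical Integration. Springer, 2006.

[17] Heavy-ball acceleration beyond quadratics via Verlet energies. arXiv:2612.10227.

[18] C. S. Morawetz. Time decay for the nonlinear Klein–Gordon equation. Proceedings of the Royal Society A, 1968.

[19] B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.

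## Appendix A Proof of Lemma 1

Write

$$\mathcal AP_t=\tfrac12(P_t+P_{t+1})+\tfrac1{12}\big[(P_t-P_{t-1})-(P_{t+2}-P_{t+1})\big].$$

The trapezoid estimate in (2) gives

$$\tfrac12\langle n_t,P_t+P_{t+1}\rangle\le\frac{F(z_t)-F(z_{t+1})}h+\frac{\rho h^2}{12}.$$

Let $n_{-1}=0$ and $c_t=n_t^\top H(z_t)n_{t-1}$. Expand $P_{t-1}$ at $z_t$ and $P_{t+2}$ at $z_{t+1}$. Since the Hessian is symmetric, we obtain

$$\langle n_t,(P_t-P_{t-1})-(P_{t+2}-P_{t+1})\rangle\le h(c_{t+1}-c_t)+\rho h^2.$$

Summing over $t$, with $c_0=0$ and $c_{T-1}\le L$, proves the lemma. ∎

## Appendix B Proof of Lemma 2

Let $e_t=\mathsf N(G_t)$, $p_t=e_t-e_{t-1}$, $\delta_t=r_t-r_{t-1}$ and $D_t=\|d_t\|$. Then $|\delta_t|\le D_t$, $\|p_t\|\le2$, and

$$\langle d_t,p_t\rangle=\tfrac12(r_t+r_{t-1})\|p_t\|^2.\tag{8}$$

**Step 1: two summation estimates.** Sum the identity

$$\langle G_{t+1},d_{t+1}\rangle-\langle G_t,d_t\rangle=D_{t+1}^2+\langle G_t,d_{t+1}-d_t\rangle.$$

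Using $d_0=0$ and (7), we obtain $\sum_{t=1}^TD_t^2\le bS$, which is the first claim.

The derivative of $x\mapsto\|x\|^2x$ has norm $3\|x\|^2$, a convex function of $x$. Hence

$$\|D_t^2d_t-D_{t-1}^2d_{t-1}\|\le\tfrac32b(D_t^2+D_{t-1}^2).$$

Summing gives $D_T^3\le3b^2S$. For $J_t=D_t^2\langle d_t,e_t\rangle$, the same inequality and (8) give

$$\begin{aligned}
J_t-J_{t-1}&=D_t^2\langle d_t,p_t\rangle+\langle D_t^2d_t-D_{t-1}^2d_{t-1},e_{t-1}\rangle\\
&\ge\mu D_t^2\|p_t\|^2-\tfrac32b(D_t^2+D_{t-1}^2).
\end{aligned}$$

Since $J_0=0$ and $J_T\le D_T^3$, we conclude that

$$\sum_{t=1}^TD_t^2\|p_t\|^2\le6b^2S/\mu.\tag{9}$$

**Step 2: the error in the chain rule.** For any indices $s,t$,

$$\langle e_s,G_t\rangle-\langle e_t,G_s\rangle=(r_t-r_s)\big(1-\tfrac12\|e_t-e_s\|^2\big).$$

Also, $\langle e_s,G_t\rangle=r_s+O(Kb)$ when $|s-t|\le2$. For $j\in\{1,2\}$, shifting the summation index therefore gives

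$$\sum_{t=0}^{T-2}\langle e_t,G_{t+j}-G_{t-j}\rangle=2j(r_T-r_0)-\frac12\sum_{t=0}^{T-2}(r_{t+j}-r_t)\|e_{t+j}-e_t\|^2+O(Kb).$$

Now $12\mathcal Ad_t=8(G_{t+1}-G_{t-1})-(G_{t+2}-G_{t-2})$. Shifting half of the last sum for $j=1$ by one index costs another $O(Kb)$. Thus

$$\sum_{t=0}^{T-2}\langle e_t,\mathcal Ad_t\rangle=r_T-r_0-\frac1{24}\sum_{t=1}^{T-1}E_t+O(Kb).\tag{10}$$

Here, with unprimed quantities at index $t$ and primed quantities at index $t+1$,

$$\begin{aligned}
E_t&=4\delta\|p\|^2+4\delta'\|p'\|^2-(\delta+\delta')\|p+p'\|^2\\
&=(\delta+\delta')\|p'-p\|^2+2(\delta'-\delta)\langle p'+p,p'-p\rangle.
\end{aligned}$$

**Step 3: bounding the error.** Let $M=b+D\|p\|+D'\|p'\|$. We have

$$\begin{aligned}
d'-d&=(\delta'-\delta)e_t+r_{t+1}p'-r_{t-1}p\\
&=(\delta'-\delta)e_t+r_t(p'-p)+\delta'p'+\delta p.
\end{aligned}$$

Taking the inner product of the first line with $e_t$ gives

$$\delta'-\delta=\langle d'-d,e_t\rangle+\tfrac12r_{t+1}\|p'\|^2+\tfrac12r_{t-1}\|p\|^2.$$

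By (8), $|\delta'-\delta|\le M$. The second line then gives $\|p'-p\|\le2M/\mu$. Moreover, $|D'-D|\le b$ implies

$$|\delta+\delta'|\,\|p'-p\|\le(D+D')(\|p\|+\|p'\|)\le4M.$$

Since $\|p+p'\|=\|e_{t+1}-e_{t-1}\|\le2$, we obtain $|E_t|\le16M^2/\mu$. By (9) and $T\mu\le S$,

$$\sum_{t=1}^{T-1}|E_t|\le\frac{48}\mu\Big(Tb^2+\frac{12b^2S}\mu\Big)\le\frac{624\,b^2S}{\mu^2}.$$

Substituting this into (10) completes the proof. ∎

## Appendix C Proof of Theorem 1

Let $b=2L\eta+\rho h^2$ and $P_t=\nabla F(z_t)$, and set $z_t=w_0$ for $t<0$. For each method, we define a sequence $G_t$, equal to $\nabla F(w_0)$ for $t\le0$, that satisfies (7) and

$$\|P_t-G_t-kd_t\|\le\rho K^2h^2.\tag{11}$$

In both cases, $z_{t+1}=z_t-hn_t$ with $n_t=\mathsf N(G_t+\xi_t)$ for $t\ge0$. Put $\bar\xi^2=\frac1T\sum_{t=0}^{T-1}\|\xi_t\|^2$.

**SNGM.** Take $G_t=\nabla F(w_t)$ and $\xi_t=g_t-G_t$, so that $\mathbb E\bar\xi\le\sigma/\sqrt B$. Inequality (11) follows from (3) and (5).

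Let $\bar H_t$ be the average Hessian on the segment from $w_{t-1}$ to $w_t$. Then $d_t=-\eta\bar H_tu_t$. Condition (7) follows from $\|u_t\|\le K$, $\|u_t-u_{t-1}\|\le2$ and $\|\bar H_t-\bar H_{t-1}\|\le\rho h$.

**NSGDM.** Take $G_t=\beta G_{t-1}+(1-\beta)P_t$, so that the left side of (11) is zero. We have $d_t=\beta d_{t-1}+(1-\beta)(P_t-P_{t-1})$. Hence $\|d_t\|\le Lh$ and $\|d_t-d_{t-1}\|\le2L\eta$, which gives (7).

With the martingale differences $\zeta_j=g_j-P_j$, the noise is

$$\xi_t=\beta^t\zeta_0+(1-\beta)\sum_{j=1}^t\beta^{t-j}\zeta_j.$$

Therefore $\mathbb E\bar\xi^2\le(K/T+1/K)\sigma^2/B\le2\sigma^2/(KB)$.

The vectors $w_t$ and $G_t$ are averages of $z_{t-j}$ and $P_{t-j}$ with the same weights $\omega_j=(1-\beta)\beta^j$. A mean minimizes the mean squared distance, so (2) gives

$$\|\nabla F(w_t)-G_t\|\le\frac\rho2\sum_{j\ge0}\omega_j\|z_{t-j}-w_t\|^2\le\frac\rho2\sum_{j\ge0}\omega_jj^2h^2\le\rho K^2h^2.$$

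**The common estimate.** Let $\mu=\min_{0\le t\le T}\|G_t\|$. It remains to prove that, on every sample path,

$$\mu\le C\Big(\frac\Delta{hT}+\sqrt K\,b+\rho K^2h^2+K^{3/4}\bar\xi\Big).\tag{12}$$

For a large universal constant $C_0$, we may assume that

$$\mu\ge C_0\big(\sqrt K\,b+\rho K^2h^2+K^{3/4}\bar\xi\big).\tag{13}$$

We use the notation of Appendix B and let $\hat D_t=D_{t-1}+D_t+D_{t+1}+D_{t+2}$. Both $\|\mathcal AG_t-G_t\|$ and $\|\mathcal Ad_t\|$ are at most $\hat D_t$. By (4) and (11),

$$\langle n_t,\mathcal AP_t\rangle\ge r_t+k\langle e_t,\mathcal Ad_t\rangle-2\|\xi_t\|-\hat D_t-\frac{2K\hat D_t\|\xi_t\|}\mu-2\rho K^2h^2.$$

We sum over $0\le t\le T-2$. Lemma 2 gives $\sum\hat D_t^2\le16bS$. Since $T\le S/\mu$, the Cauchy–Schwarz inequality yields

$$\sum\hat D_t\le4S\sqrt{b/\mu},\qquad\sum\|\xi_t\|\le S\bar\xi/\mu,\qquad\sum\hat D_t\|\xi_t\|\le4S\bar\xi\sqrt{b/\mu}.$$

Applying Lemmas 1 and 2, we obtain

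$$\sum_{t=0}^{T-2}r_t+kr_T\le\frac\Delta h+Lh+Kr_0+CK^2b+C\theta S,$$

where

$$\theta=\frac{Kb^2}{\mu^2}+\sqrt{\frac b\mu}+\frac{\bar\xi}\mu+\Big(\frac{\sqrt K\,b}\mu\Big)^{1/2}\frac{K^{3/4}\bar\xi}\mu+\frac{\rho K^2h^2}\mu.$$

The left side is at least $S/3-Kb$, because $r_{T-1}+r_T\le2r_{T-2}+3Kb$. By (13), $C\theta\le1/6$ when $C_0$ is large enough. Finally,

$$Kr_0\le K\sqrt{2L\Delta}\le\Delta/h+LhK^2/2,\qquad Lh\le Kb.$$

Hence $T\mu\le S\le C(\Delta/h+K^3b)$. Since $T\ge K^{5/2}$, this proves (12). Taking expectations proves the theorem. ∎

## Appendix D Proof of Theorem 2

Set $u_{-1}=n_{-1}=0$ and $y_{-1}=w_0$. Let $G_t=\nabla F(y_t)$, $r_t=\|G_t\|$, $e_t=\mathsf N(G_t)$ and $\xi_t=g_t-G_t$. Define $\bar\xi$ as in Appendix C, and let $\mu=\min_{0\le t<T}r_t$. We bound $\mu$ on every sample path and may assume $\mu\ge2L\eta$.

The update gives $\|y_t-y_{t-1}\|\le2h$ and

$$y_t+k(y_t-y_{t-1})=z_t-\tfrac\eta2(Ku_t-ku_{t-1})=z_t-\tfrac h2n_{t-1}.$$

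By (3), the gradient at this point is within $2\rho K^2h^2$ of $KG_t-kG_{t-1}$. We expand both this gradient and $F(z_{t+1})$ at $z_t$. With $H_t=H(z_t)$, (2) gives

$$\frac{F(z_{t+1})-F(z_t)}h\le-\langle KG_t-kG_{t-1},n_t\rangle+\frac h2n_t^\top H_t(n_t-n_{t-1})+\Big(2K^2+\frac13\Big)\rho h^2.\tag{14}$$

For $q_t=n_{t-1}^\top H_tn_{t-1}$, polarization gives

$$2n_t^\top H_t(n_t-n_{t-1})\le q_{t+1}-q_t+\rho h+L\|n_t-n_{t-1}\|^2.$$

Let $\chi_t=r_t\|n_t-e_t\|^2$. By (4), $\chi_t\le4\|\xi_t\|^2/\mu$. We have $\langle G_t,n_t\rangle=r_t-\chi_t/2$. For $t\ge1$, we also have

$$\langle G_{t-1},n_t\rangle=r_{t-1}-\frac{r_{t-1}}2\|n_t-e_{t-1}\|^2\le r_{t-1}-\frac\mu4\|n_t-n_{t-1}\|^2+\frac{\chi_{t-1}}2.$$

After substitution into (14), the coefficient of $\|n_t-n_{t-1}\|^2$ is $(Lh-k\mu)/4$. It is nonpositive because $k\ge K/2$ and $\mu\ge2L\eta$. For $t=0$, we use $\langle G_{-1},n_0\rangle\le r_0$ and $\|n_0-n_{-1}\|=1$ instead. Summing (14) gives

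$$T\mu\le\frac\Delta h+kr_0+\frac{Lh}2+3\rho K^2h^2T+\frac{4KT\bar\xi^2}\mu.$$

As in Appendix C, $kr_0+Lh/2\le\Delta/h+L\eta K^3$, and $K^3\le T$. Solving the resulting quadratic inequality, and including the case $\mu<2L\eta$, we obtain

$$\mu\le\frac{2\Delta}{hT}+2L\eta+3\rho K^2h^2+2\sqrt K\,\bar\xi.$$

The theorem follows from $\mathbb E\bar\xi\le\sigma/\sqrt B$. ∎

## Appendix E Proof of Lemma 3

We construct a trajectory that goes from rest at $X_0$ to rest at $-X_0$. The recursion is odd, so this trajectory continues periodically.

Let $q\le\sqrt K$ be an integer and $p=2q-1$. For $a\in\mathbb R^p$, define

$$U_j[a]=\sum_{t=0}^{j-1}\beta^{j-1-t}a_t,\qquad X_t[a]=\frac12\sum_{j=1}^pU_j[a]-\sum_{j=1}^tU_j[a].$$

Then $X_p[a]=-X_0[a]$. We need $a_t=X_t[a]/\sqrt{X_t[a]^2+\varsigma^2}$ for $0\le t<p$, and $U_p[a]=0$.

**Step 1: an approximate solution.** Let $s_t=1$ for $t<q$ and $s_t=-1$ for $q\le t<p$. For $j\le2\sqrt K$, the binomial expansion gives

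$$\Gamma(j):=K(1-\beta^j)=j-\frac{j^2}{2K}+O(K^{-1/2}).$$

We have $U_j[s]=\Gamma(j)$ for $j\le q$, and $U_{q+i}[s]=\Gamma(q+i)-2\Gamma(i)$. In particular,

$$U_p[s]=1-q^2/K+O(K^{-1/2}).$$

Choose $q=\lfloor\sqrt K\rfloor-C_1$ with a sufficiently large universal integer $C_1$. Then $0<U_p[s]\le C_2/q$ for a universal constant $C_2$.

Using $\sum_{j=1}^m\Gamma(j)=m(m+1)/2-m^3/(6K)+O(1)$, we find

$$2X_q[s]=\sum_{j=1}^p\Gamma(j)-2\sum_{j=1}^q\Gamma(j)-2\sum_{j=1}^{q-1}\Gamma(j)=-q-\frac{2q^3}{3K}+O(1).$$

Hence $X_q[s]=-5q/6+O(1)$ and $X_{q-1}[s]=q/6+O(1)$. Moreover, $U_{q\pm l}[s]=q-l+O(1)$. Thus, for $i\le q-1$,

$$\sum_{l=1}^iU_{q\pm l}[s]\ge i\big(q/2-O(1)\big).$$

Let $\mathcal B$ be the box of vectors $X\in\mathbb R^p$ with $|X_t-X_t[s]|\le q/100$ for $0\le t<p$. For large $K$, every $X\in\mathcal B$ satisfies

$$X_0\le K,\qquad X_{q-1}\le\frac q5,\qquad X_{q-1-i}\ge\frac{(i+1)q}7,\qquad X_{q+i}\le-\frac{2(i+1)q}5\tag{15}$$

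for all $i\ge0$ for which the index is in range.

**Step 2: an exact solution.** Let $\bar\varsigma=\sqrt{C_2q}$. For $X\in\mathcal B$ and $\varsigma\in[0,\bar\varsigma]$, write

$$a_t=\frac{X_t}{\sqrt{X_t^2+\varsigma^2}}=s_t(1-\alpha_t).$$

Since $\varsigma^2/X_t^2=O(1/q)$, for large $K$ we have

$$\frac{2\varsigma^2}{5X_t^2}\le\alpha_t\le\frac{\varsigma^2}{2X_t^2}.$$

By (15), $\sum_t\alpha_t=O(1/q)$. Hence $|X_t[a]-X_t[s]|\le p\sum_j\alpha_j=O(1)$, and so $X[a]\in\mathcal B$.

At $\varsigma=0$, we have $U_p[a]=U_p[s]>0$. At $\varsigma=\bar\varsigma$, we use (15) and $\beta^p\ge0.9$ to obtain

$$U_p[a]\le U_p[s]-\beta^p\alpha_{q-1}+\sum_{t\ge q}\alpha_t\le\frac{C_2}q-\frac{9\bar\varsigma^2}{q^2}+\frac{6\bar\varsigma^2}{q^2}<0.$$

Let $\Pi$ be the projection onto $[0,\bar\varsigma]$. The map

$$(X,\varsigma)\mapsto\big(X[a],\ \Pi(\varsigma+U_p[a])\big)$$

is continuous and sends $\mathcal B\times[0,\bar\varsigma]$ into itself. By Brouwer's theorem, it has a fixed point. The two sign conditions exclude $\varsigma=0$ and $\varsigma=\bar\varsigma$, so $U_p[a]=0$ at this point. This is the required trajectory, and (15) gives $|X_t|\ge q/7\ge\sqrt K/8$. ∎

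## Appendix F Proof of Theorem 3

Replace $F(w)$ by $L\epsilon^{-2}F(\epsilon w/L)$ and rescale $\eta$ accordingly. We may then assume

$$L=\epsilon=1,\qquad\rho=1/\kappa,\qquad\Delta\ge\kappa.$$

We must keep the gradient norm at least $1$ for $c\Delta\kappa^{-1/6}$ iterations. By translation, we may choose the initial point freely.

Let $R=A\sqrt\kappa$. We call a function *tame* if its derivatives of order $j=1,2,3$ are $O(R^{1-j})$, with constants independent of $A$. We fix a universal $A\ge8$ so large that the tame functions below have Hessian norm at most $1$ and a $1/\kappa$-Lipschitz Hessian. We then take $\kappa_0$ large, so that $R/\Delta$ is as small as needed.

Fix a smooth function $\Theta$ with $0\le\Theta'\le1$ that is the identity on $[-1,\infty)$ and constant on $(-\infty,-2]$. For a function $f$, let

$$f^\sharp=\frac\Delta4\,\Theta(4f/\Delta).$$

Then $f^\sharp\ge-\Delta/2$. Wherever $f\ge-\Delta/4$, the two functions have the same value and derivative. If $f$ is tame, the chain rule and $R\le\Delta$ show that $f^\sharp$ is tame.

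The following five cases cover all hyperparameters.

**Case 1: $\eta\ge R$.** Let $x_t$ be the one-dimensional iterates generated by $n_t=-1$ for all $t$. They are at least $R$ apart. Fix a smooth $\phi$ supported in $(-1/2,1/2)$ with $|\phi|\le1$, $\phi(0)=0$ and $\phi'(0)=1$. The function

$$F(x)=-R\sum_t\phi\big((x-x_t)/R\big)$$

is tame and has initial gap at most $R$. It satisfies $F'(x_t)=-1$ for every $t$.

**Case 2: $6\le\eta<R$.** Take $F(x)=3x^2/\eta$, which has curvature at most $1$. It suffices to keep $|x_t|\ge\eta/6$. Write $x_t=x_0+\eta a_t$. Then $a_0=0$ and

$$a_{t+1}=\beta a_t-\sum_{j=0}^t\operatorname{sgn}(x_j).$$

If $\beta\le1/2$, take $x_0=5\eta/6$. By induction, the signs of $x_t$ alternate, with $a_{2i}\in[-2/3,0]$ and $a_{2i+1}\in[-4/3,-1]$.

If $\beta>1/2$, take $x_0=\eta/5$ and let $\nu=1/(1+\beta^2)$. Then $\nu\ge\beta\nu\ge2/5$. By induction, the signs repeat the pattern $+,-,-,+$, with

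$$a_{4i}\in[0,\beta\nu],\quad a_{4i+1}\in[-1,-\nu],\quad a_{4i+2}\in[-\beta,-\beta\nu],\quad a_{4i+3}\in[0,\nu].$$

In both cases, $|x_t|\ge\eta/6$ for all $t$, and the initial gap is at most $3R\le\Delta$.

**Case 3: $h\le A\kappa^{1/6}$.** Take $F=f^\sharp$ with $f(x)=-x$, and start at $0$. By (5), $F'(x_t)=-1$ for all $t\le\Delta/(4h)$.

**Case 4: $\eta<6$, $h>A\kappa^{1/6}$ and $K<\kappa^{1/3}$.** Here $K>h/6$ is large, and $\eta\sqrt K=h/\sqrt K>A$. Take $\varsigma$ and $X_0$ from Lemma 3, and let $\ell=8/(\eta\sqrt K)\le1$. Start at $(\eta X_0,0)$ on the function

$$F(x,y)=\frac\ell2x^2+f^\sharp(y),\qquad f(y)=-\ell\eta\varsigma y.$$

The function $f$ is tame, and the initial gap of $F$ is at most $4\eta K^{3/2}+\Delta/2\le\Delta$.

As long as $f(y_t)\ge-\Delta/4$, the first coordinate is $x_t=\eta X_t$. The gradient norm is then at least $\ell\eta|X_t|\ge1$. The second coordinate of $n_t$ has magnitude at most $8\varsigma/\sqrt K$, so $y_t$ moves by at most $8h\varsigma/\sqrt K$ per iteration. Hence $f(y_t)$ decreases per iteration by at most

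$$64\eta\varsigma^2\le C\sqrt K\le C\kappa^{1/6}.$$

This gives the required number of iterations.

**Case 5: $\eta<6$, $h>A\kappa^{1/6}$ and $K\ge\kappa^{1/3}$.** Let $\tau=\sqrt{R/\eta}$. Then $\tau$ is large, and $\tau\le K$ because $K^2\eta\ge R$. We prescribe a trajectory and then construct a function that generates it.

*The trajectory.* Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$, and define unit vectors

$$a_t=\big(\cos\vartheta_t,\ e^{\mathrm it/\tau}\sin\vartheta_t\big),\qquad\vartheta_t=\psi(t/\tau-1)\arccos(\tau/K).$$

Let $w_0=v_0=0$, $v_{t+1}=\beta v_t+\eta a_t$ and $w_{t+1}=w_t+v_{t+1}$. These are the iterates of SNGM when $n_t=-a_t$.

For $t\le2\tau+1$, we have $\|v_t\|\le3\eta\tau$. For $t\ge2\tau$, the angle $\vartheta_t$ is constant. The recursion for $v_t$ then has a particular solution with first coordinate $\eta\tau$ and with complex coordinate of modulus at most

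$$\frac\eta{|e^{\mathrm i/\tau}-\beta|}\le\frac\eta{\sin(1/\tau)}\le2\eta\tau.$$

The difference between $v_t$ and this solution contracts. Hence $\|v_t\|=O(\eta\tau)$ for all $t$.

For $t\le\tau$, the first coordinate of $v_t$ is $\eta K(1-\beta^t)\ge\eta t/2$. Since $\cos\vartheta_t\ge(1-\beta)\tau$, induction shows that this coordinate is at least $\eta\tau/8$ for all $t\ge\tau/4$.

For $j\le3$, the $j$-th finite differences of $a_t$ are $O(\tau^{-j})$. From $v_{t+1}-v_t=\eta a_t-v_t/K$ and $\tau\le K$, the $j$-th differences of $w_t$ are $O(R\tau^{-j})$ for $j=1,2,3$.

*Interpolation.* Given a sequence, let $\pi_m$ be the quadratic polynomial through its values at $m-1,m,m+1$. Extend the sequence to $t\in[m,m+1]$ by

$$\pi_m(t)+\psi(t-m)\big(\pi_{m+1}(t)-\pi_m(t)\big).$$

This extension is smooth, is linear in the sequence, and commutes with integer shifts. The polynomial $\pi_{m+1}-\pi_m$ equals $\frac12(t-m)(t-m-1)$ times a third difference. Therefore, for $t\ge\tau/3$, the extensions $a(t)$ and $w(t)$ satisfy

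$$a^{(j)}=O(\tau^{-j})\quad(0\le j\le3),\qquad w^{(j)}=O(R\tau^{-j})\quad(1\le j\le3).$$

The first coordinate $x(t)$ of $w(t)$ satisfies $x'(t)\ge\eta\tau/8-O(\eta)\ge R/(10\tau)$.

*The function.* We can thus use $x$ as the parameter and write

$$w=(x,Y_1(x),Y_2(x)),\qquad a=(M_0(x),M_1(x),M_2(x)).$$

For $\tau/3\le t\le2\tau/3$, we have $Y=0$ and $M=(1,0,0)$. We extend $Y$ and $M$ by these constants to all smaller $x$, which also covers the earlier iterates. The chain rule gives $M^{(j)}=O(R^{-j})$ for $0\le j\le3$ and $Y^{(j)}=O(R^{1-j})$ for $1\le j\le3$.

Define $f$ by $f(0)=0$ and $f'=-M_0-M_1Y_1'-M_2Y_2'$, and let

$$F(x,y_1,y_2)=f^\sharp(x)-R\sum_{i=1}^2M_i(x)\sin\frac{y_i-Y_i(x)}R.$$

This function is tame, and its initial gap is at most $\Delta/2+2R\le\Delta$. On the curve $y=Y(x)$, we have $\nabla F=-M(x)$ wherever $f(x)\ge-\Delta/4$. Hence SNGM follows the prescribed trajectory, with gradient norm $1$, until $f$ falls below $-\Delta/4$.

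*The rate of decrease.* By construction, $\frac d{dt}f(x(t))=-\langle a(t),w'(t)\rangle$. Let $v(t)=w(t)-w(t-1)$. Linearity and shift invariance of the interpolation give, for real $t\ge\tau/3$,

$$\eta a(t)=v(t+1)-v(t)+v(t)/K.$$

Define

$$\mathcal E(t)=\int_{t-1}^t\langle v(s+1),w'(s)\rangle\,ds-\frac12\|v(t)\|^2.$$

Differentiation gives $\mathcal E'(t)=\langle v(t+1)-v(t),w'(t)\rangle$. Therefore

$$\eta\langle a,w'\rangle=\mathcal E'+\langle v,w'\rangle/K.$$

Both $\mathcal E$ and $\langle v,w'\rangle$ are $O(\eta^2\tau^2)=O(\eta R)$, and $f=O(R)$ on the initial straight segment. Integrating, we obtain

$$|f(x(t))|\le C(R+Rt/K).$$

Thus $f(x(t))\ge-\Delta/4$ for all $t\le c\Delta K/R$. Since $K/R\ge\kappa^{-1/6}/A$, this completes the last case.

Undoing the rescaling turns $\Delta\kappa^{-1/6}$ into $\Delta L^{2/3}\rho^{1/6}\epsilon^{-11/6}$, which proves the theorem. ∎
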